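\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{times,geometry,amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bmu}{\boldsymbol\mu}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[The limits of variational autoencoders for nonlinear inverse problems]{The limits of uncertainty quantification variational autoencoders for nonlinear Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
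\begin{abstract}
For an affine forward map, the latent states of a suitably trained variational autoencoder can be transformed into the exact posterior mean and covariance [Tonini, A. and Dede', L., arXiv:2502.13105, 2025]. In this work, we determine how much of this property can survive for nonlinear maps. We allow any proxy distribution, any transformation of the latent states and any loss function computed from one batch of decoder evaluations. With $D$ unknown parameters, let the number of latent bits, the batch size and the inverse training tolerance be at most $D^m$. We prove that the best worst-case error in the posterior mean is $\sqrt D/m^{3/2}$ posterior standard deviations, up to a logarithmic factor in $m$, for $m$ up to nearly $D^{1/3}$. The posteriors involved are strongly log-concave, with condition number arbitrarily close to one. Thus, in the worst case, no autoencoder of polynomial size improves on the prior by more than a constant factor, and the same is true for the covariance. For a fixed accuracy, size $\exp(D^{1/3+o(1)})$ is necessary and sufficient, whereas Markov chain Monte Carlo has polynomial cost on the same problems.
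\end{abstract}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{\textbf{Keywords:} Bayesian inverse problem, variational autoencoder, variational inference, lower bounds.}
\footnotetext{\textbf{MSC codes:} 62F15, 68T07, 68Q17, 60E15}}

\section{Introduction}
A Variational AutoEncoder (VAE) \cite{KW} solves a Bayesian inverse problem by optimization. Its latent state describes a distribution of the parameters, samples of this distribution are passed through the forward map, which acts as the decoder, and a loss function scores the outputs. The Uncertainty Quantification VAE of \cite{Goh} uses this architecture to estimate the posterior mean and covariance. In its enhanced version (eUQ-VAE), Tonini and Dede' \cite{TD} observed that the latent state need not approximate the posterior at all. They train a proxy distribution with a modified loss and then transform its mean and covariance, and they prove that the result is exact for affine forward maps. They leave open the extension to general maps, and ask whether a different treatment of the expected data misfit could avoid its sampling cost. A loss without the sample mean was subsequently proposed in \cite{TBRDQ}. Once the loss, the proxy and the transformation can all be designed, the underlying question is whether \emph{some} design recovers the posterior mean and covariance of nonlinear problems at a reasonable cost.

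The available positive results rely on additional structure. Gaussian variational inference has accurate moments for large sample sizes, under bounds on third and fourth derivatives \cite{KR}, and symmetries of the posterior can force exact recovery \cite{MS,MPW}. The negative results closest to our question concern the approximation of a whole distribution. Counting arguments limit the expressivity of normalizing flows \cite{KMR}, and, under a cryptographic assumption, some non-invertible decoders admit no small encoder that is accurate in total variation \cite{PR}. Baliga \cite{Bal} recently showed that learning a well-conditioned log-concave law on $\R^D$ to Wasserstein error $\sqrt D/m^{3/2}$ takes $\binom{D+m}{m}^{\Theta(1)}$ samples. Expressivity, however, is no obstacle to recovering the mean: it consists of $D$ numbers, and $O(D)$ posterior samples estimate it. Lower bounds on the number of rounds of a sampler \cite{Dog} do not settle the question either, since training may take any number of rounds.

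This work answers the question in the negative and finds the optimal rate. We consider all autoencoders whose loss is the expectation of an arbitrary function of one batch of decoder values and derivatives. We grant them global optimization, up to the Monte Carlo resolution of the loss. On a class of nearly Gaussian posteriors, the smallest worst-case error $e_\mu$ in the mean among autoencoders of size $D^m$ satisfies
\begin{equation}\label{eq:main}
c\,\frac{\sqrt D}{m^{3/2}\log(2m)}\;\le\; \inf e_\mu\;\le\; C\,\frac{\sqrt D\,\log(2m)}{m^{3/2}},\qquad 1\le m\le c\,\frac{D^{1/3}}{(\log D)^{2/3}} .
\end{equation}
In the same range, the error in the covariance stays above a positive constant. The rate in \eqref{eq:main} is the Wasserstein rate of \cite{Bal}: for an autoencoder, finding the mean is as hard as describing the entire posterior. To our knowledge, this is the first lower bound for posterior moments that holds simultaneously over loss functions, variational families and transformations.

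The remainder has three parts. Section~\ref{sec:BIP} defines the class of autoencoders and proves the two bounds, together with a version for exact stationary points. Section~\ref{sec:cons} applies them to the eUQ-VAE and to other loss functions. Section~\ref{sec:concl} discusses their scope.

\section{Bayesian inverse problems}\label{sec:BIP}
Consider the model $Y=\F(U)+E$, where $\F:\R^D\to\R^O$ and the parameters $U$ and the noise $E$ are independent nondegenerate Gaussian vectors. After affine changes of variables, both are standard Gaussian. We write $\gamma$ for the standard Gaussian measure in any dimension. Fix an arbitrary observation $\by\in\R^O$. The posterior is $\pi_\Phi$, where
\[
\Phi(\bu)=\tfrac12|\by-\F(\bu)|^2,\qquad \pi_h(d\bu)\propto e^{-h(\bu)}\gamma(d\bu).
\]
Fix $\kappa\in(0,1/50]$, put $\rho=1-\kappa$ and define
\[
\mathcal H=\{h\in C^\infty(\R^D):\ \norm{\nabla^2h}\le\kappa\text{ everywhere},\ |\nabla h(0)|\le\kappa\sqrt D\},
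\]
where $\norm\cdot$ is the operator norm. Let $\mathcal M$ be the set of smooth maps $\F$ with $\Phi\in\mathcal H$. If $h\in\mathcal H$ and $|h|\le D/4$, then
\begin{equation}\label{eq:Fh}
\F_h(\bu)=\by-\sqrt{D+2h(\bu)}\;\mathbf e_1
\end{equation}
belongs to $\mathcal M$ and has posterior $\pi_h$. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences, and $D\ge D_0(\kappa)$ is large.

We use Gaussian concentration and Dudley's entropy bound \cite{BLM}, and the Poincar\'e, Talagrand and logarithmic Sobolev inequalities \cite{BGL}. The last three read, for $\norm{\nabla^2h}\le\kappa$,
\begin{equation}\label{eq:func}
\Var_{\pi_h}f\le\rho^{-1}\E_{\pi_h}|\nabla f|^2,\qquad
W_2^2(\nu,\gamma)\le2KL(\nu\|\gamma)\le\E_\nu\Bigl|\nabla\log\frac{d\nu}{d\gamma}\Bigr|^2,
\end{equation}
where $W_2$ is the Wasserstein distance. For $h\in\mathcal H$ we have $\bu\cdot(\bu+\nabla h)\ge|\bu|^2/2-D$. Integration by parts against $|\bu|^{2j}\bu$ therefore gives, for $g,h\in\mathcal H$,
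\begin{equation}\label{eq:mom}
\E_{\pi_h}|\bu|^2\le4D,\qquad \E_{\pi_h}|\bu|^6\le CD^3,\qquad \E_{\pi_h}|\nabla g|^2\le9\kappa^2D .
\end{equation}
The covariance of $\pi_h$ lies between $(1+\kappa)^{-1}I$ and $(1-\kappa)^{-1}I$, by the Cram\'er--Rao and Poincar\'e inequalities. Hence Euclidean distances are essentially measured in posterior standard deviations. Ignoring the data and returning the prior gives an error of at most $3\kappa\sqrt D$ in the mean and $2\kappa$ in the covariance.

An \emph{autoencoder scheme} consists of the following objects, which may depend in any way on $D$, $O$, $\kappa$ and $\by$:
\begin{itemize}
\item a finite set $\Theta$ of latent states;
\item for each $\theta\in\Theta$, a joint law, not depending on $\F$, of $K$ points $\bu^1,\dots,\bu^K\in\R^D$ and of any auxiliary random variables;
\item a sample loss $\ell(\theta;\F)$, which is a function of $\theta$, of these random variables and of the values of $\F$ and its derivatives at $\bu^1,\dots,\bu^K$, and is square integrable for every $\F\in\mathcal M$;
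\item a transformation $\theta\mapsto(\bmu_{\rm post}(\theta),\Gamma_{\rm post}(\theta))$ and a tolerance $\epsilon\in(0,1]$.
\end{itemize}
Its \emph{size} is $\max\{\log_2|\Theta|,K,1/\epsilon\}$. Let $L(\theta;\F)$ and $\sigma(\theta;\F)$ be the expectation and the standard deviation of $\ell(\theta;\F)$. A state $\theta$ is \emph{trained} for $\F$ if no other state is detectably better:
\begin{equation}\label{eq:trained}
L(\theta;\F)-\epsilon\,\sigma(\theta;\F)\le L(\theta';\F)+\epsilon\,\sigma(\theta';\F)\qquad\text{for all }\theta'\in\Theta .
\end{equation}
The errors of the scheme are
\[
e_\mu=\sup|\bmu_{\rm post}(\theta)-\E_{\pi_\Phi}\bu|,\qquad e_\Gamma=\sup\norm{\Gamma_{\rm post}(\theta)-\Cov_{\pi_\Phi}\bu},
\]
where the suprema run over $\F\in\mathcal M$ and the states $\theta$ trained for $\F$.

\emph{Remark.} The term $\epsilon\sigma$ is the standard error of the loss after $\epsilon^{-2}$ batches. If $\sigma\le\bar\sigma$, trained states minimize $L$ to within $2\epsilon\bar\sigma$. If the points are deterministic, trained states are exactly the global minimizers. A vector of $k$ double precision numbers has $\log_2|\Theta|\le64k$. Real latent states are treated in Section~\ref{sec:stat}.

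The analysis has five steps:
\begin{enumerate}
\item Construct a linear family of misfits whose dimension far exceeds the size of the scheme (Section~\ref{sec:field}).
\item Find in this family a posterior whose bulk is far from the points drawn by any latent state (Section~\ref{sec:hide}).
\item Modify the forward map on this bulk, changing the posterior moments while keeping a trained state (Section~\ref{sec:lower}).
\item Prove a similar bound for stationary points of losses that are affine in $\Phi$ (Section~\ref{sec:stat}).
\item Build a scheme that attains the bound up to logarithmic factors (Section~\ref{sec:upper}).
\end{enumerate}

\subsection{A random family of posterior distributions}\label{sec:field}
We use a Gaussian tensor field, that is, the Hamiltonian of a multipartite spherical spin glass. A closely related field, and the transport argument in part (c) below, also appear in \cite{Bal}.

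Let $m$ be an integer with $1\le m\le D^{1/3}$, and set
\[
p=20m,\qquad n=\lfloor(D-1)/p\rfloor,\qquad d=pn,\qquad N=(n+1)^p .
\]
Then $n\ge2\sqrt D$ and $D/2\le d\le D-1$. Denote by $x=(x^1,\dots,x^p)\in(\R^n)^p$ the first $d$ coordinates of $\bu$ and by $s$ the next one. The misfits in our lower bounds depend only on $(x,s)$. The inverse stereographic projection
\[
z(w)=\frac{(2w,\,|w|^2-1)}{|w|^2+1}\in\R^{n+1},\qquad w\in\R^n,
\]
satisfies $|z|=1$, $|\partial_vz(w)|=2|v|/(1+|w|^2)$ and $|\partial_v^2z(w)|\le C|v|^2$. For $a\in\R^N$, define
\[
Z(x)=\bigotimes_{l=1}^pz(x^l/\sqrt n),\qquad \xi_a(x)=\langle a,Z(x)\rangle,
\]
\[
G(a)=\E_\gamma|\nabla\xi_a|^2,\qquad H(a)=\E_\gamma\norm{\nabla^2\xi_a}_{\rm HS}^2,\qquad \lambda_a(t)=\log\E_\gamma e^{t(\xi_a-\E_\gamma\xi_a)},
\]
where HS denotes the Hilbert--Schmidt norm. Given $C_0\ge1$, put $\Lambda=C_0\sqrt{d\log p}$. Let $\mathcal B$ be the closed convex set of all $a$ such that
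\[
|\E_\gamma\xi_a|\le1,\qquad \sup|\xi_a|\le\Lambda,\qquad\sup|\nabla\xi_a|\le\Lambda/\sqrt n,\qquad\sup\norm{\nabla^2\xi_a}\le\Lambda/n,
\]
and let $\mathcal G=\{a\in\mathcal B:\ G(a)\ge p/4,\ G(a)+H(a)\le C_0p^2\}$.

\begin{lem}\label{lem:field}
For a sufficiently large absolute constant $C_0$ and $c_0=1/(64C_0)$, the following hold.
\begin{itemize}
\item[(a)] $G(a)\le D^{-8m}|a|^2$ for every $a\in\R^N$.
\item[(b)] If $a$ is standard Gaussian on a subspace of $\R^N$ of codimension at most $2D^m$, then $a\in\mathcal G$ with probability at least $1/2$.
\item[(c)] If $a\in\mathcal G$ and $0<t\le n/(2\Lambda)$, then $\lambda_a(t)\ge c_0t^2$ and $\lambda_a'(t)\ge c_0t$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $w\sim\mathcal N(0,I_n/n)$. By symmetry, $\Sigma=\E[z(w)z(w)^{\rm T}]$ is diagonal and its first $n$ entries are equal. Its trace is $1$, and its last entry is at most $\E(|w|^2-1)^2=2/n$. Thus $\norm\Sigma\le2/n$. We have $G(a)=\langle a,Ma\rangle$ with $M=\sum_{i=1}^d\E_\gamma[\partial_iZ\,\partial_iZ^{\rm T}]$. Each summand is the tensor product of $p-1$ copies of $\Sigma$ and of one positive semidefinite matrix with trace $\frac4n\E(1+|w|^2)^{-2}$. This trace lies in $[1/n,4/n]$ by Jensen's inequality. Therefore
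\[
p\le\tr M\le4p,\qquad\norm M\le4p(2/n)^{p-1}\le D^{-8m}.
\]

(b) For a unit vector $v=(v^1,\dots,v^p)$, let $z_l,z_l',z_l''$ be the $l$-th factor of $Z(x)$ and its first two derivatives in the direction $\sqrt n\,v$. Then $z_l'\perp z_l$, $|z_l'|\le2|v^l|$ and $|z_l''|\le C|v^l|^2$. In Leibniz' formula, terms obtained by differentiating different sets of factors once each are orthogonal. Hence
\[
|\sqrt n\,\partial_vZ|\le2,\qquad|n\,\partial_v^2Z|\le\sum_l|z_l''|+2\Bigl(\sum_{l<l'}|z_l'|^2|z_{l'}'|^2\Bigr)^{1/2}\le C.
\]
For $j=0,1,2$, the set $\mathcal Z_j=\{n^{j/2}\partial_v^jZ(x):x\in\R^d,|v|=1\}$ is thus bounded by $C$. It is parametrized by $(z_l,z_l',z_l'')_{l\le p}$, which ranges over a subset of a ball of radius $Cp$ in dimension at most $6d$. The parametrization is a sum of at most $p^2$ tensor products, each with at most two factors that are not unit vectors. Changing one factor at a time shows that it is $Cp^3$-Lipschitz on this subset. So $\mathcal Z_j$ is covered by $(Cp^4/\delta)^{6d}$ balls of radius $\delta\le1$, and so is any orthogonal projection of it. Dudley's bound yields
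\[
\E\sup_{x,\,|v|=1}n^{j/2}|\partial_v^j\xi_a(x)|\le C\sqrt{d\log p}.
\]
By polarization, $|\partial_i\partial_{i'}Z|\le C/n$, so $\E H(a)\le Cp^2$. Furthermore,
\[
\E(\E_\gamma\xi_a)^2\le|\E_\gamma Z|^2\le\norm\Sigma^p,\qquad p-2D^m\norm M\le\E G(a)\le4p,\qquad\Var G(a)\le2\norm M\tr M .
\]
Markov's and Chebyshev's inequalities give the claim when $C_0$ is large.

(c) Let $f=t(\xi_a-\E_\gamma\xi_a)$, so that $\norm{\nabla^2f}\le1/2$. For $0<\beta\le1$, the change of variables $x\mapsto x+\beta\nabla f(x)$ and Jensen's inequality give
\[
\lambda_a(t)\ge\E_\gamma\Bigl[f(x+\beta\nabla f)-\beta\,x\cdot\nabla f-\tfrac{\beta^2}2|\nabla f|^2+\log\det(I+\beta\nabla^2f)\Bigr].
\]
The first term is at least $f+(\beta-\beta^2/4)|\nabla f|^2$, and the last is at least $\beta\Delta f-\beta^2\norm{\nabla^2f}^2_{\rm HS}$. Since $\E_\gamma[x\cdot\nabla f]=\E_\gamma\Delta f$, we obtain $\lambda_a(t)\ge t^2(\beta G-\beta^2(G+H))$. Taking $\beta=G/(2(G+H))$ gives $\lambda_a(t)\ge t^2G^2/(4(G+H))\ge c_0t^2$. Finally, $\lambda_a'(t)\ge\lambda_a(t)/t$ by convexity.
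\end{proof}

We fix an amplitude, a threshold and a length:
\[
A=\frac{\kappa n}{10\Lambda},\qquad t_0=\frac{c_0A}{20},\qquad r=\frac{t_0\sqrt n}{3\Lambda}\le\sqrt n .
\]
With $\asymp$ denoting equality up to constants depending on $\kappa$,
\begin{equation}\label{eq:scales}
t_0^2\asymp A^2\asymp\frac D{m^2\log(2m)},\qquad r\asymp\frac{A^2}{\sqrt n}\asymp\frac{\sqrt D}{m^{3/2}\log(2m)} .
\end{equation}
For $a\in\mathcal B$, let $\nu_a\propto e^{A\xi_a}\gamma$ be the corresponding probability measure on $\R^d$.

\subsection{A posterior distribution far from every proxy}\label{sec:hide}
A large Wasserstein distance between proxy and posterior would not be enough for our purpose, because a loss function can give great weight to rare samples. We need all but a tiny fraction of each proxy to stay away from most of the posterior. Set $S=D^m$ and assume
\begin{equation}\label{eq:range}
m^3(\log D)^2\le c_1D .
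\end{equation}
By \eqref{eq:scales}, we can fix $c_1=c_1(\kappa)\in(0,1)$ so that \eqref{eq:range} implies $t_0^2\ge8\log S$, $t_0\ge3$ and $r\ge2$.

\begin{prop}\label{prop:hide}
Assume \eqref{eq:range}, and let $(q_\theta)_{\theta\in\Theta}$ be probability measures on $\R^d$ with $|\Theta|\le2^S$. There are $a\in\mathcal G$ and closed sets $V_\theta\subset\R^d$ such that, for every $\theta\in\Theta$,
\[
q_\theta(\R^d\setminus V_\theta)\le\tfrac14S^{-3},\qquad\nu_a\bigl(\dist(x,V_\theta)>4r\bigr)\ge0.95 .
\]
\end{prop}

\begin{proof}
The matrix $\int ZZ^{\rm T}dq_\theta$ has trace $1$. Let $P_\theta$ be the orthogonal projection onto its eigenspaces with eigenvalue larger than $S^{-5}$. It has rank at most $S^5$. Put $P_\theta^\perp=I-P_\theta$ and
\[
\psi_\theta(a)=\norm[\big]{(|\xi_{P_\theta^\perp a}|-t_0)_+}_{L^2(q_\theta)} .
\]
This function is convex and $S^{-5/2}$-Lipschitz. If $a\sim\gamma$, then $\xi_{P_\theta^\perp a}(x)$ is a centered Gaussian variable of variance at most $1$, whence $\E\psi_\theta^2\le e^{-t_0^2/2}\le S^{-4}$. By Gaussian concentration, the closed convex set
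\[
\mathcal K_\theta=\{a:\ \psi_\theta(a)\le3S^{-2},\ |P_\theta a|\le S^3\}
\]
has measure at least $1-2e^{-2S}$. Lemma~\ref{lem:field}(b) then shows that $\mathcal G'=\mathcal G\cap\bigcap_\theta\mathcal K_\theta$ has measure at least $1/4$.

For each $\theta$, divide the ball of radius $S^3$ in the range of $P_\theta$ into at most $(5S^3)^{S^5}$ Borel sets of diameter at most $1$. Their preimages under $P_\theta$ partition $\mathcal G'$. All these partitions together have at most $2^S(5S^3)^{S^5}\le e^{S^6}/8$ pieces. The pieces of measure less than $e^{-S^6}$ therefore cannot cover $\mathcal G'$. We choose $a\in\mathcal G'$ outside all of them.

Now fix $\theta$, and let $b$ be the Gaussian barycenter of the piece containing $a$ in the partition associated with $\theta$. By convexity,
\[
b\in\mathcal B\cap\mathcal K_\theta,\qquad|P_\theta(a-b)|\le1 .
\]
Jensen's inequality on this piece gives $e^{|b|^2}\le e^{S^6}\int e^{\langle b,a'\rangle}\gamma(da')=e^{S^6+|b|^2/2}$. Thus $|b|^2\le2S^6$, and $G(b)\le2S^{-2}$ by Lemma~\ref{lem:field}(a). Define
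\[
\zeta=\xi_a-\xi_b,\qquad V_\theta=\{x:\zeta(x)\le3t_0\}.
\]
We have $\zeta\le1+|\xi_{P_\theta^\perp a}|+|\xi_{P_\theta^\perp b}|$. Outside $V_\theta$, one of the last two terms exceeds $t_0+1$. Hence
\[
q_\theta(\R^d\setminus V_\theta)\le\psi_\theta(a)^2+\psi_\theta(b)^2\le18S^{-4}\le\tfrac14S^{-3}.
\]

It remains to show that $\zeta$ is large under $\nu_a$. By Lemma~\ref{lem:field}(c),
\[
X:=\E_{\nu_a}\xi_a-\E_\gamma\xi_a=\lambda_a'(A)\ge20t_0 .
\]
Since $KL(\nu_a\|\gamma)=AX-\lambda_a(A)\le AX$, the distance $W=W_2(\nu_a,\gamma)$ satisfies $W^2\le2AX$ by \eqref{eq:func}. Taylor's formula along an optimal coupling gives
\[
\E_{\nu_a}\xi_b-\E_\gamma\xi_b\le\sqrt{G(b)}\,W+\frac\Lambda{2n}W^2\le\frac n{2\Lambda}G(b)+\frac\Lambda nW^2\le1+\frac\kappa5X .
\]
As $|\E_\gamma\xi_a|,|\E_\gamma\xi_b|\le1$, it follows that $\E_{\nu_a}\zeta\ge X/2-3\ge9t_0$. The function $\zeta$ is $2\Lambda/\sqrt n$-Lipschitz, so
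\[
\E_{\nu_a}\dist(x,V_\theta)\ge\frac{\sqrt n}{2\Lambda}\,(\E_{\nu_a}\zeta-3t_0)\ge9r .
\]
This distance has variance at most $2$ by \eqref{eq:func}. By Chebyshev's inequality, it exceeds $4r$ with probability at least $1-2/(25r^2)\ge0.95$.
\end{proof}

\subsection{Lower bound for trained latent states}\label{sec:lower}
To modify the forward map outside $V_\theta$, we need a local way of smoothing indicator functions, with bounds independent of the dimension. The regularization of Lasry and Lions \cite{LL} provides one. We include the short proof.

\begin{lem}\label{lem:LL}
To every $T\subset\R^d$ one can associate a smooth function $\varphi_T:\R^d\to[0,1]$ with $|\nabla\varphi_T|\le8/r$ and $\norm{\nabla^2\varphi_T}\le32/r^2$, in such a way that $\varphi_\emptyset=0$, $\varphi_{\R^d}=1$ and $\varphi_T(x)$ depends only on $T\cap B(x,r)$.
\end{lem}

\begin{proof}
By scaling, let $r=1$. Define
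\[
f_1(x)=\inf_{x'}\{\mathbf 1_T(x')+8|x-x'|^2\},\qquad f_2(x)=\sup_{x'}\{f_1(x')-16|x-x'|^2\}.
\]
Both take values in $[0,1]$. The infimum can be restricted to $|x-x'|\le8^{-1/2}$ and the supremum to $|x-x'|\le1/4$. The function $f_1-8|x|^2$ is concave, and $f_2+16|x|^2$ is convex. Moreover,
\[
f_2(x)-16|x|^2=\sup_{x'}\{f_1(x')-8|x'|^2-8|x'-2x|^2\}
\]
is concave, being a partial supremum of a jointly concave function. Let $\varphi_T$ be the convolution of $f_2$ with a fixed smooth probability density supported in $B(0,1/4)$. Then $\norm{\nabla^2\varphi_T}\le32$, and nonnegativity implies $|\nabla\varphi_T|^2\le64\varphi_T\le64$. Locality follows from $8^{-1/2}+1/4+1/4<1$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $m\ge1$ be an integer satisfying \eqref{eq:range}. Every autoencoder scheme of size at most $D^m$ has
\[
e_\mu\ge c\,\frac{\sqrt D}{m^{3/2}\log(2m)},\qquad e_\Gamma\ge c .
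\]
\end{thm}

\begin{proof}
Let $q_\theta$ be the average of the laws of the $x$-components of $\bu^1,\dots,\bu^K$ in state $\theta$. Take $a$ and $V_\theta$ from Proposition~\ref{prop:hide}. Choose a ball $B_0$ with $\nu_a(B_0)\ge0.95$. Partition $\R^d$ into finitely many cells, so that every cell meeting the $r$-neighborhood of $B_0$ has diameter at most $r$. Let $\mathcal T$ be the finite family of all unions of cells.

\emph{A finite family of forward maps.} Put $\eta=\kappa/1000$. Let $\chi:\R\to\R$ be a smooth function, specified below, with $|\chi^{(j)}|\le\eta r^{2-j}$ for $j=0,1,2$. For $\tau\in[0,1]$, define a probability measure on $\R$ by
\[
\omega_\tau(ds)=e^{\tau\chi(s)-\Psi(\tau)}\gamma(ds),\qquad\Psi(\tau)=\log\E_\gamma e^{\tau\chi}.
\]
Then $|\Psi|,|\Psi'|\le\eta r^2$, and $0\le\Psi''=\Var_{\omega_\tau}\chi\le2\eta^2r^2$ by \eqref{eq:func}. For $T\in\mathcal T$, set
\[
h_T(x,s)=-A\xi_a(x)-\varphi_T(x)\chi(s)+\Psi(\varphi_T(x)).
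\]
Lemma~\ref{lem:LL} and $a\in\mathcal B$ give
\[
|h_T|\le\frac{\kappa n}{10}+2\eta r^2,\qquad|\nabla h_T|\le\frac{\kappa\sqrt n}{10}+17\eta r,\qquad\norm{\nabla^2h_T}\le\frac\kappa{10}+81\eta+128\eta^2 .
\]
So $h_T\in\mathcal H$ and $|h_T|\le D/4$, and \eqref{eq:Fh} defines a map $\F_T\in\mathcal M$. Under its posterior, $x$ has law $\nu_a$ for every $T$, and $s$ has conditional law $\omega_{\varphi_T(x)}$.

\emph{Two maps with a common trained state.} A modification that one latent state cannot see might still make another state much better. To exclude this, we choose $(\theta,T)$ to minimize
\[
L(\theta;\F_T)+\epsilon\,\sigma(\theta;\F_T)
\]
\emph{jointly} over the finite set $\Theta\times\mathcal T$. This choice is analogous to taking the certificate of highest priority in adversary arguments for decision lists. Let $T_0$ be the union of the cells at distance at least $2r$ from $V_\theta$, and put
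\[
T_+=T\cup T_0,\qquad T_-=T\setminus T_0 .
\]
Both belong to $\mathcal T$. By locality, $\varphi_{T_\pm}=\varphi_T$ on a neighborhood of $V_\theta$. Thus $\F_{T_\pm}$ and $\F_T$ agree, with all their derivatives, at points whose $x$-component lies in $V_\theta$.

Fix a sign. Write $\ell,L,\sigma$ for the quantities associated with $(\theta,\F_T)$, and $\ell',L',\sigma'$ for those associated with $(\theta,\F_{T_\pm})$. We have $\ell=\ell'$ outside an event $\Omega$ of probability $\delta\le KS^{-3}/4\le\epsilon^2/4$. Therefore
\[
(1-\delta)(L'-L)=\E\bigl[\bigl((\ell'-L')-(\ell-L)\bigr)\mathbf 1_\Omega\bigr]\le\sqrt\delta\,(\sigma+\sigma'),
\]
and so $L'-L\le\epsilon(\sigma+\sigma')$. By joint minimality, for every $\theta'\in\Theta$,
\[
L'-\epsilon\sigma'\le L+\epsilon\sigma\le L(\theta';\F_{T_\pm})+\epsilon\,\sigma(\theta';\F_{T_\pm}).
\]
Hence the same state $\theta$ is trained for both $\F_{T_+}$ and $\F_{T_-}$.

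\emph{The posterior moments differ.} If $x\in B_0$ and $\dist(x,V_\theta)>4r$, every cell meeting $B(x,r)$ lies within $2r$ of $x$, and is therefore contained in $T_0$. Consequently,
\begin{equation}\label{eq:switch}
\nu_a\bigl(\varphi_{T_+}=1\text{ and }\varphi_{T_-}=0\bigr)\ge0.9 .
\end{equation}

For the mean, take $\chi(s)=\eta r^2\sin(s/r)$. Integration by parts gives $\E_{\omega_\tau}s=\tau\eta r\,\E_{\omega_\tau}\cos(s/r)$. In particular, $\E_{\omega_\tau}s^2\le2+\eta^2r^2$ by \eqref{eq:func}. Since $r\ge2$, this implies $\E_{\omega_\tau}\cos(s/r)\ge1/2$, so
\[
\tau\eta r/2\le\E_{\omega_\tau}s\le\tau\eta r .
\]
By \eqref{eq:switch}, the posterior mean of $s$ is at least $0.45\,\eta r$ for $\F_{T_+}$ and at most $0.1\,\eta r$ for $\F_{T_-}$. The output $\bmu_{\rm post}(\theta)$ is the same for both maps. Thus $e_\mu\ge\eta r/6$, and \eqref{eq:scales} gives the first bound.

For the covariance, repeat the construction with $\chi(s)=-\eta\cos s$. Each $\omega_\tau$ is then even, and $\E_{\omega_\tau}s^2=1+\tau\eta\,\E_{\omega_\tau}[s\sin s]$. We have $\E_\gamma[s\sin s]=e^{-1/2}$ and $e^{-2\eta}\le d\omega_\tau/d\gamma\le e^{2\eta}$, so $\E_{\omega_\tau}[s\sin s]\in[1/2,1]$. By \eqref{eq:switch}, the posterior variance of $s$ is at least $1+0.45\,\eta$ for $\F_{T_+}$ and at most $1+0.1\,\eta$ for $\F_{T_-}$. Thus $e_\Gamma\ge\eta/6$.
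\end{proof}

\emph{Remark.} The maps in the proof have very small curvature: differentiating \eqref{eq:Fh} gives $\norm{\nabla^2\F_T}\le2\kappa/\sqrt D$. Moreover, the posterior of any affine problem is Gaussian and can play the role of the prior. Theorem~\ref{thm:lower} therefore applies to an arbitrary affine problem to which one such nonlinear observation is added.

\subsection{Stationary points}\label{sec:stat}
The convergence theorem of \cite{TD} concerns exact stationary points, with real latent states and exact expectations. The next result shows that the obstruction persists in that setting. It uses the principle, familiar from property elicitation \cite{FK}, that stationarity imposes only one linear condition per latent coordinate. Let $\F_0$ be the constant map given by \eqref{eq:Fh} with $h=0$. Its posterior mean is $0$.

\begin{thm}\label{thm:stat}
Let $m$ be an integer with $1\le m\le D^{1/3}$, and let $\Theta\subset\R^k$ be open, with $k\le D^m$. Suppose that
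\begin{equation}\label{eq:affine}
L(\theta;\F)=R(\theta)+\int\Phi\,d\varrho_\theta
\end{equation}
is differentiable in $\theta$ for every $\F\in\mathcal M$, where the function $R$ and the signed measures $\varrho_\theta$ do not depend on $\F$, and $\int(1+|\bu|^2)\,d|\varrho_\theta|<\infty$. Then every stationary point $\hat\theta$ of $L(\cdot\,;\F_0)$ is also a stationary point of $L(\cdot\,;\F)$ for some $\F\in\mathcal M$ with
\[
|\E_{\pi_\Phi}\bu|\ge c\,\frac{\sqrt D}{m^{3/2}\log(2m)} .
\]
\end{thm}

\begin{proof}
Let $\chi(s)=2+\tanh(s/\sqrt n)$ and $h_a(x,s)=-A\chi(s)\xi_a(x)$. For $a\in\mathcal B$,
\[
|h_a|\le0.3\,\kappa n,\qquad|\nabla h_a|\le0.4\,\kappa\sqrt n,\qquad\norm{\nabla^2h_a}\le0.6\,\kappa,
\]
so $\F_{h_a}\in\mathcal M$ and $L(\theta;\F_{h_a})=L(\theta;\F_0)+\int h_a\,d\varrho_\theta$. The integral is linear in $a$. It is differentiable in $\theta$ for all $a$, because $\mathcal B$ is a neighborhood of the origin. The conditions
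\[
\E_\gamma\xi_a=0,\qquad\nabla_\theta\int h_a\,d\varrho_\theta\Big|_{\theta=\hat\theta}=0
\]
define a subspace of codimension at most $k+1$. By Lemma~\ref{lem:field}(b), it contains some $a\in\mathcal G$, and $\hat\theta$ is stationary for $\F_{h_a}$.

Under $\pi_{h_a}$, the density of $s$ is proportional to $\exp(-s^2/2+\lambda_a(A\chi(s)))$. Since $\chi\ge1$, Lemma~\ref{lem:field}(c) gives $\lambda_a'(A\chi)\ge\lambda_a'(A)\ge c_0A$. Integrating by parts,
\[
\E s=\E\bigl[A\chi'(s)\lambda_a'(A\chi(s))\bigr]\ge c_0A^2\,\E\chi'(s)\ge\frac{c_0A^2}{\sqrt n}\Bigl(1-\frac{\E s^2}n\Bigr).
\]
Finally, $|\E s|=|\E\,\partial_sh_a|\le\kappa\sqrt n/10$ and $\Var s\le2$, so $\E s^2\le n/2$. The claim follows from \eqref{eq:scales}.
\end{proof}

\emph{Remark.} If the loss is convex in $\theta$, then $\hat\theta$ is an exact global minimizer for both problems. No transformation of $\hat\theta$ can be accurate for both.

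\subsection{An autoencoder attaining the lower bound}\label{sec:upper}
We now construct a scheme whose latent state encodes a short sequence of surrogate misfits. Each surrogate matches the low frequency part of $\nabla\Phi$, measured under the posterior of the preceding one.

For $g\in\mathcal H$, let $\norm\cdot_g$ be the norm of $L^2(\pi_g)$, and let $\mathcal L_g=-\Delta+(\bu+\nabla g)\cdot\nabla$ be the self-adjoint operator associated with the form $\int|\nabla f|^2d\pi_g$. It acts componentwise on vector fields. We use three known facts.
\begin{itemize}
\item[(F1)] The semigroup $e^{-t\mathcal L_g}$ does not increase Lipschitz constants \cite{BGL}. Testing against unit vectors extends this to vector fields.
\item[(F2)] The spectrum of $\mathcal L_g$ is discrete, and its $j$-th eigenvalue is at least $\rho$ times the $j$-th eigenvalue of $\mathcal L_0$ \cite{Mil}. Thus, for an integer $l\ge1$, at most $\binom{D+l-1}{l-1}$ eigenvalues are smaller than $\rho l$.
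\item[(F3)] The operator $\mathcal A_g=\mathcal L_g+I+\nabla^2g$ on vector fields satisfies $\mathcal A_g\succeq\rho$, and $\Cov_{\pi_g}(\phi,f)=\int\nabla\phi\cdot\mathcal A_g^{-1}\nabla f\,d\pi_g$ for $\phi,f\in H^1(\pi_g)$ \cite{HS}.
\end{itemize}

\begin{lem}\label{lem:contr}
Fix $h\in\mathcal H$ and $\tau\in(0,1]$, and define $\mathcal E(g)=W_2(\pi_g,\pi_h)+\tau\norm{\nabla(h-g)}_h$. For $g,g'\in\mathcal H$ and $f=h-g'$,
\[
\mathcal E(g')\le\tfrac13\mathcal E(g)+5\mathcal R,\qquad\text{where}\quad\mathcal R=\tau\norm{\nabla f}_g+\norm{e^{-\tau\mathcal L_g}\nabla f}_g .
\]
\end{lem}

\begin{proof}
For $t\in[0,1]$, let $h_t=h-tf\in\mathcal H$. Since $\frac d{dt}\int\phi\,d\pi_{h_t}=\Cov_{\pi_{h_t}}(\phi,f)$, (F3) says that $\pi_{h_t}$ solves the continuity equation with velocity $\mathcal A_{h_t}^{-1}\nabla f$. The $L^2$ norm of the velocity bounds the speed in $W_2$ \cite[Theorem 8.3.1]{AGS}. Therefore
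\[
W_2(\pi_h,\pi_{h_t})\le v:=\sup_{t'\in[0,1]}\norm{\mathcal A_{h_{t'}}^{-1}\nabla f}_{h_{t'}},
\]
and $v$ is finite by \eqref{eq:mom}.

Let $w=\int_0^\tau e^{-t'\mathcal L_g}\nabla f\,dt'$, with Jacobian $J_w$. By (F1), $e^{-\tau\mathcal L_g}\nabla f$ is $2\kappa$-Lipschitz and $w$ is $2\kappa\tau$-Lipschitz. Also, $\norm w_g\le\tau\norm{\nabla f}_g$. In the sense of distributions,
\[
\mathcal L_{h_t}w=\mathcal L_gw+J_w\nabla(h_t-g)=\nabla f-e^{-\tau\mathcal L_g}\nabla f+J_w\nabla(h_t-g).
\]
The right hand side has at most linear growth and $w\in H^1(\pi_{h_t})$, so $w$ lies in the domain of $\mathcal L_{h_t}$. Rearranging,
\[
\mathcal A_{h_t}^{-1}\nabla f=w+\mathcal A_{h_t}^{-1}\bigl(e^{-\tau\mathcal L_g}\nabla f-(I+\nabla^2h_t)w-J_w\nabla(h_t-g)\bigr),
\]
and hence
\[
\norm{\mathcal A_{h_t}^{-1}\nabla f}_{h_t}\le\rho^{-1}\bigl(2\norm w_{h_t}+\norm{e^{-\tau\mathcal L_g}\nabla f}_{h_t}+2\kappa\tau\norm{\nabla(h_t-g)}_{h_t}\bigr).
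\]
The $L^2$ norms of a Lipschitz field under two measures differ by at most its Lipschitz constant times their $W_2$ distance. We use this to replace $\pi_{h_t}$ by $\pi_g$ in the three norms on the right. The total cost is at most $\rho^{-1}(6\kappa+4\kappa^2)W_2(\pi_{h_t},\pi_g)\le7\kappa(\mathcal E(g)+v)$. The same observation gives $\tau\norm{\nabla(h_t-g)}_g\le\mathcal E(g)+\tau\norm{\nabla f}_g$. We arrive at
\[
v\le3\mathcal R+3\kappa\,\mathcal E(g)+7\kappa(\mathcal E(g)+v),
\]
so $v\le4\mathcal R+12\kappa\,\mathcal E(g)$, because $\kappa\le1/50$. Finally,
\[
\mathcal E(g')\le v+\tau\norm{\nabla f}_g+2\kappa W_2(\pi_g,\pi_h)\le5\mathcal R+14\kappa\,\mathcal E(g).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
For every integer $1\le m\le D$ there is an autoencoder scheme of size at most $D^m$, with $K=2$, no derivative evaluations and a loss of the form \eqref{eq:affine}, such that
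\[
\max\{e_\mu,e_\Gamma\}\le C\,\frac{\sqrt D\,\log(2m)}{m^{3/2}} .
\]
\end{thm}

\begin{proof}
For $m<32$ it suffices to return the prior. Let $m\ge32$, and put
\[
k=2D^{m-2},\qquad j_*=\lceil\log_2m\rceil,\qquad\beta=D^{-4},\qquad\epsilon=\beta^{j_*+1}.
\]

\emph{The scheme.} For $g\in\mathcal H$, let $\Pi_g$ be the spectral projection of $\mathcal L_g$ for the interval $[0,\rho(m-2))$, acting on vector fields. By (F2), its rank is at most $D\binom{D+m-3}{m-3}\le k$. Fix an isometric embedding of its range in $\R^k$, and let $M_gh\in\R^k$ be the image of $\Pi_g\nabla h$. By \eqref{eq:mom}, $|M_gh|\le\sqrt D$ for $h\in\mathcal H$.

Let $\Theta_0$ be a $D^{-1}$-net of the ball of radius $\sqrt D$ in $\R^k$, with $|\Theta_0|\le D^{2k}$, and let $\Theta=\Theta_0^{j_*}$. For $\theta=(\theta_1,\dots,\theta_{j_*})$, set $g_0=0$. Recursively choose $g_j\in\mathcal H$, as a function of $\theta_1,\dots,\theta_j$ only, so that
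\begin{equation}\label{eq:gj}
|M_{g_{j-1}}g_j-\theta_j|\le\inf_{g\in\mathcal H}|M_{g_{j-1}}g-\theta_j|+D^{-1}.
\end{equation}
The transformation returns the mean and covariance of $\pi_{g_{j_*}}$. The loss is
\begin{equation}\label{eq:loss}
L(\theta;\F)=\sum_{j=1}^{j_*}\beta^j\bigl(|\theta_j|^2-2\langle\theta_j,M_{g_{j-1}}\Phi\rangle\bigr).
\end{equation}

We check that two decoder evaluations suffice. With $g=g_{j-1}$, there is a field $\mathbf v$ in the range of $\Pi_g$, depending only on $\theta$, such that $\norm{\mathbf v}_g\le\sqrt D$ and
\[
\langle\theta_j,M_g\Phi\rangle=\int\nabla\Phi\cdot\mathbf v\,d\pi_g=\int\Phi\,\bigl(\mathbf v\cdot(\bu+\nabla g)-\operatorname{div}\mathbf v\bigr)\,d\pi_g .
\]
The spectral cutoff gives $\int\norm{J_{\mathbf v}}_{\rm HS}^2d\pi_g\le mD$, so $\norm{\operatorname{div}\mathbf v}_g\le D^{3/2}$. Hence \eqref{eq:loss} has the form \eqref{eq:affine} with $\varrho_\theta(\R^D)=0$. By the Cauchy--Schwarz inequality and \eqref{eq:mom},
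\[
N_\theta:=\int(D+|\bu|^2)\,d|\varrho_\theta|\le C\beta D^{5/2}\le1 .
\]
Draw $\bu^1$ from $(D+|\bu|^2)|\varrho_\theta|/N_\theta$, take $\bu^2=0$, and set
\[
\ell(\theta;\F)=R(\theta)+N_\theta\,\frac{d\varrho_\theta}{d|\varrho_\theta|}(\bu^1)\,\frac{\Phi(\bu^1)-\Phi(0)}{D+|\bu^1|^2},
\]
with $\ell=R(\theta)$ if $N_\theta=0$. Its expectation is \eqref{eq:loss}. Since $|\Phi(\bu)-\Phi(0)|\le D+|\bu|^2$, we have $\sigma\le1$. The size is at most $D^m$, because $\log_2|\Theta|\le2kj_*\log_2D\le D^m$ and $4j_*+4\le m$.

\emph{The error.} Let $\theta$ be trained, so that $L(\theta;\F)\le\min L(\cdot\,;\F)+2\epsilon$. Replace $\theta_j$ by a point of $\Theta_0$ nearest to $M_{g_{j-1}}\Phi$. The earlier terms of \eqref{eq:loss} do not change, and each later bracket remains in $[-D,3D]$. Thus
\[
|\theta_j-M_{g_{j-1}}\Phi|^2\le D^{-2}+8D\beta+2\beta\le4D^{-2}.
\]
Put $g=g_{j-1}$ and $f=\Phi-g_j$. Since $\Phi$ competes in the infimum in \eqref{eq:gj}, we get $\norm{\Pi_g\nabla f}_g\le5/D$. For the high frequencies,
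\[
\norm{(I-\Pi_g)\nabla f}_g^2\le\frac1{\rho(m-2)}\int\norm{\nabla^2f}^2_{\rm HS}\,d\pi_g\le\frac{4\kappa^2D}{\rho(m-2)}\le\frac Dm .
\]
Apply Lemma~\ref{lem:contr} with $h=\Phi$, $g'=g_j$ and $\tau=\log m/(\rho(m-2))$. The operator $e^{-\tau\mathcal L_g}$ reduces the high frequency part by a factor of at least $m$, so
\[
\mathcal R\le\frac{10}D+\Bigl(\tau+\frac1m\Bigr)\sqrt{\frac Dm}\le C\,\frac{\sqrt D\log m}{m^{3/2}} .
\]
By \eqref{eq:func} and \eqref{eq:mom}, $\mathcal E(g_0)\le\sqrt D$. As $3^{-j_*}\le m^{-3/2}$, iteration gives
\[
W_2(\pi_{g_{j_*}},\pi_\Phi)\le C\,\frac{\sqrt D\log m}{m^{3/2}} .
\]
The two means differ by at most this distance. So do the standard deviations in any direction, each of which is at most $\sqrt2$. The covariances therefore differ by at most three times this distance.
\end{proof}

\emph{Remark.} Theorem~5 of \cite{Bal} shows that the moments of degree at most $m$ determine such a law to Wasserstein error $C\sqrt D/m^{3/2}$. Those moments are not available to a loss function, since they are integrals against the unknown posterior. The scheme above uses only linear functionals of the misfit.

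\section{Consequences for variational autoencoders}\label{sec:cons}
Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. In this section we express them as a bound on the size required for a given accuracy, and identify the methods they cover.

\subsection{The size required for a given accuracy}
\begin{cor}\label{cor:size}
For each fixed $m$ and large $D$, every scheme of size at most $D^m$ has $e_\mu\ge c(\kappa,m)\sqrt D$ and $e_\Gamma\ge c(\kappa)$. These are the orders of the errors of the prior. For each fixed $\delta>0$ and large $D$, the infimum $S_\delta$ of the sizes of schemes with $e_\mu\le\delta$ satisfies
\[
c(\kappa,\delta)\,D^{1/3}(\log D)^{1/3}\le\log S_\delta\le C(\kappa,\delta)\,D^{1/3}(\log D)^{5/3}.
\]
The same bounds hold for the requirement $e_\Gamma\le\delta$, provided that $\delta<c(\kappa)$.
\end{cor}
\begin{proof}
The first claim is Theorem~\ref{thm:lower}. For the others, apply Theorem~\ref{thm:lower} with $m$ a sufficiently small multiple of $D^{1/3}(\log D)^{-2/3}$, and Theorem~\ref{thm:upper} with $m$ a sufficiently large multiple of $D^{1/3}(\log D)^{2/3}$.
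\end{proof}

On the same class, the Langevin algorithm estimates the mean and covariance to any fixed accuracy, with high probability, from polynomially many gradient evaluations \cite{DM}. Corollary~\ref{cor:size} thus separates autoencoders from Markov chain Monte Carlo, with no assumption from complexity theory.

\subsection{The eUQ-VAE and other loss functions}
In our normalization, the loss of \cite{TD} is
\[
(1-\alpha)\bigl(\bmu^{\rm T}\Gamma^{-1}\bmu+\tr\Gamma^{-1}\bigr)+\alpha\bigl(|\bmu|^2+\tr\Gamma\bigr)+2\alpha\,\E_{\mathcal N(\bmu,\Gamma)}\Phi,
\]
with $D(D+3)/2$ latent coordinates. Its transformation is a function of the latent state once the Laplace covariance in the formula for $\bmu_{\rm post}$ is replaced by $\Gamma_{\rm post}$, to which it is equal in the affine case. Theorem~\ref{thm:stat} applies to the exact loss with $m=2$. Theorem~\ref{thm:lower} applies to its finite precision implementations with polynomially many samples. With the Sobol' points used in \cite{TD}, $\sigma=0$, so the bound concerns exact global minimizers. In both cases the worst-case error in the mean is at least $c\sqrt D$, for every $\alpha\in(0,1)$ and every transformation.

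Theorem~\ref{thm:stat} also covers the evidence lower bound and its variants with other divergences from the prior \cite{KJD}, over any differentiable family, including mixtures and normalizing flows. Theorem~\ref{thm:lower} further covers losses that are nonlinear in the misfit. Examples are importance weighted objectives \cite{BGS}, score matching under the proxy, and any replacement of the sample mean by values and Jacobians of $\F$ at points determined by the latent state. One may also take $\theta$ to be the full vector of encoder weights and average the loss over a fixed set of observations.

\emph{Remark.} For nonlinear maps, the posterior moments differ from the maximum a posteriori estimate and the Laplace covariance, which serve as the numerical reference in \cite{TD}. Our results concern the posterior moments. They place no obstacle to computing the Laplace approximation.

\section{Conclusions}\label{sec:concl}
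We have determined, up to logarithmic factors, the best accuracy with which a variational autoencoder of given size can recover the posterior mean of a nonlinear Bayesian inverse problem. The exactness proved in \cite{TD} for affine maps has no general nonlinear counterpart of polynomial size, even approximately and even for nearly Gaussian posteriors. Changing the loss, the proxy or the transformation does not help until the size reaches $\exp(D^{1/3+o(1)})$, and at that size two decoder evaluations per batch suffice.

The results have some limitations. They are worst-case statements for a fixed observation and large $D$. The hard forward map depends on the scheme, including any frozen random samples, and the observation need not be typical for that map. The scheme of Theorem~\ref{thm:upper} shows that the rate is attained, but it is not a practical algorithm. A factor $\log^2(2m)$ remains between the two sides of \eqref{eq:main}.

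The hypotheses also indicate where positive results can be sought. One may restrict the forward maps, for instance through bounds on higher derivatives \cite{KR} or through symmetry \cite{MS,MPW}. Alternatively, one may leave the class of schemes studied here. Langevin steps inside the encoder do so, because later evaluation points depend on earlier decoder outputs. The same is true of encoder inputs that are themselves simulated with $\F$, as in the training sets of \cite{Goh,TD}, if their dependence on $\F$ is exploited. Finding the best accuracy with a prescribed number of such sequential evaluations inside the loss is a natural next question.

\end{document}
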